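\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathrm e}

\begin{document}
\begin{frontmatter}
\title{Weighted parsimony as a minimax estimator of ancestral states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ancestral states are often wanted for characters whose substitution process is unknown. We ask which estimator of the root state is best when only the tree and an upper bound on the substitution rate are given. Rates may then differ between lineages and depend on the whole earlier history of the tree. For two states, the answer on every finite tree is weighted maximum parsimony, with edge weights determined by the branch lengths. This rule is exactly minimax, and it is the only minimax rule apart from the treatment of ties. With a suitable tie-break it is also minimax for any finite number of states, with the same accuracy, whenever that accuracy exceeds $1/2$. The proof constructs a process of bounded rate whose log-likelihood is, up to a constant, minus the parsimony score. Among monotone rules, the same optimum already holds for the F81 model with unknown equilibrium frequencies. We deduce that the root state can be estimated consistently under every rate bound if and only if the root and some subset of taxa span a tree whose longest edge tends to zero. We also find the exact critical edge length for balanced binary trees, and show that on Yule trees the critical ratio of speciation rate to rate bound lies between $7$ and $7+4\sqrt3$.
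\end{abstract}
\end{frontmatter}

\section{Introduction}

What parsimony assumes about evolution is an old question \cite{sob}. The usual answers give a model under which parsimony agrees with maximum likelihood, for instance when changes are rare \cite{fel}, or when the model is symmetric and the branch lengths are nuisance parameters \cite{tuf}. Such agreement does not make parsimony the most accurate method. Under the two-state symmetric model on a Yule tree, it retains information about the root only if speciation is at least six times as fast as substitution \cite{gas}, while the critical ratio for majority rule is four \cite{mos}.

Gascuel and Steel \cite{gas} drew attention to a setting in which the model cannot be taken for granted. Each site of a protein has its own constraints, as in the CAT model \cite{lar}, so little may be known about its evolution beyond upper bounds on the branch lengths. They analysed simple estimators for four families of models, and left open whether any of them is optimal. Fan and Roch \cite{fan} later characterised consistency on nested trees of bounded height when the model and branch lengths are known. Ho and Susko \cite{ho} showed that likelihood can be inconsistent when the branch lengths are estimated. Further results on the accuracy of parsimony under symmetric models appear in \cite{her,roc}.

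Here we keep the bound on the rate, drop every other assumption about the process, and look for the rule with the best worst-case accuracy. Theorem~\ref{main} solves this problem exactly on every finite tree, for two states, and for more states whenever the two-state optimum exceeds $1/2$. The solution is weighted parsimony. Its optimality involves no limit of small rates or of many taxa, and is measured against all estimators.

Two earlier ideas enter the proof. Huber \cite{hub} showed that truncated likelihood ratios give minimax tests for contaminated independent observations. Our calculation on a single edge is his construction of a least favourable pair. Moitra, Perry and Wein \cite{moi} analysed recursive majority on homogeneous branching trees, against an adversary who may replace the whole subtree below a change. Lemma~\ref{guar} uses their worst-case reasoning, and Section~\ref{binsec} is close in spirit to their threshold analysis. (For adversaries acting only on the leaves, see \cite{hop}.) What we add is that Huber's construction, nested through an arbitrary tree, yields precisely a parsimony score, and that it can be carried out by a process that runs forward in time and never exceeds the rate bound.

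We treat four cases: arbitrary processes, site-specific Markov models, binary trees whose individual branch lengths are not used, and growing trees for which the rate bound itself is unknown.

\subsection{Preliminaries}

Let $T$ be a finite rooted tree, not necessarily binary, with root $\rho$ and leaf set $X$. Each edge $e=(v,u)$ is directed away from $\rho$ and is an interval of length $l_e>0$. Write $T_v$ for the subtree below $v$ and $X_v$ for its leaves. There are $r\ge2$ states, two of which are called $0$ and $1$. A \emph{character} $\chi$ assigns a state to each leaf.

Let \emph{mutations} fall on $T$ as a Poisson process of rate one. A random assignment of states to the points of $T$ is an \emph{admissible process} if it can be realised together with the mutations so that the state changes only at mutations. Nothing is assumed about which mutations become substitutions, or about the states they produce. Thus $l_e$ is an upper bound on the amount of change, such as the neutral branch length for a site under purifying selection. Every Markov model with exit rates at most one is admissible. So are models with the same bound whose rates depend on the edge, on hidden variables, on other sites or on other lineages.

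Give the vertices any dates that increase away from the root, and interpolate linearly along edges. An admissible process is \emph{causal} if, for every date $t$, the mutations after $t$ are independent of all mutations and states up to $t$. Our guarantees hold for all admissible processes, while our impossibility results use only causal ones.

A \emph{rule} $f$ returns state $s$ with probability $f_s(\chi)$ on seeing $\chi$. Its \emph{guaranteed accuracy} is the infimum of $\EE f_s(\chi)$ over all root states $s$ and all admissible processes started from $s$. A rule is \emph{minimax} if no rule has greater guaranteed accuracy.

\section{Case I: Arbitrary processes of bounded rate}

Give each edge a weight $w_e\in[0,\infty)$. Let $W_v(\chi|s)$ be the least total weight of the edges carrying a change, over all extensions of $\chi$ to $T_v$ with state $s$ at $v$. For $e=(v,u)$, define $W_e(\chi|s)$ in the same way on the tree formed by $e$ and $T_u$. At a leaf $x$, the value $W_x(\chi|s)$ is $0$ if $\chi(x)=s$ and $\infty$ otherwise. Elsewhere we have Sankoff's recursion \cite{san}:
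\begin{equation}\label{sank}
W_v=\sum_{e=(v,u)}W_e,\qquad
W_e(\chi|s)=\min\Bigl\{W_u(\chi|s),\ w_e+\min_{s'}W_u(\chi|s')\Bigr\}.
\end{equation}
The \emph{parsimony score} is $W(\chi)=\min_sW_\rho(\chi|s)$, and a state attaining the minimum is \emph{most parsimonious}.

The weights will be chosen using two-state characters only. For $e=(v,u)$, put
\[
\Phi_u=\sum_{\chi\in\{0,1\}^{X_u}}\ee^{-W_u(\chi|0)},\qquad
\Phi_e=\sum_{\chi\in\{0,1\}^{X_u}}\ee^{-W_e(\chi|0)} .
\]
Then $\Phi_x=1$ at a leaf, and $\Phi_v=\prod_{e=(v,u)}\Phi_e$ at other vertices. Call the weights \emph{calibrated} if, on every edge,
\begin{equation}\label{cal}
\Phi_e\le \ee^{l_e}\,\Phi_u,\qquad\text{with equality whenever }w_e>0 .
\end{equation}
By (\ref{sank}), $\Phi_e$ is a continuous non-increasing function of $w_e$. It tends to $\Phi_u$ as $w_e\to\infty$, and is strictly decreasing while it exceeds $\Phi_u$. So (\ref{cal}) determines the weights uniquely, from the leaves upwards. A pendant edge, for example, has $w_e=\max\{0,-\log(\ee^{l_e}-1)\}$. With calibrated weights, define
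\begin{equation}\label{acc}
A(T)=\frac1{2\Phi_\rho}\sum_{\chi\in\{0,1\}^X}\ee^{-W(\chi)} .
\end{equation}
If no weight vanishes, then $\log\Phi_\rho$ is the total length of $T$.

Clearly $A(T)\ge1/2$. Call a path \emph{positive} if all its weights are positive. Then $A(T)>1/2$ exactly when a positive path joins $\rho$ to a leaf. Indeed, if there is such a path, the all-ones character has $W_\rho(\chi|1)<W_\rho(\chi|0)$. If there is none, the root state can always be switched at no cost.

To specify the treatment of ties, write $[z]_w=\max\{-w,\min\{w,z\}\}$. Define the \emph{support} for $s$ at a leaf $x$ to be $\Delta_x(s)=+\infty$ if $\chi(x)=s$ and $-\infty$ otherwise. At other vertices put
\[
\Delta_v(s)=\sum_{e=(v,u)}[\Delta_u(s)]_{w_e}.
\]
The \emph{parsimony rule} chooses uniformly among the states with $\Delta_\rho(s)\ge0$. Lemma~\ref{supp} shows that these states are most parsimonious. For $r=2$ the rule is just weighted parsimony, with a fair coin for ties. For $r>2$ there may be no such state. The choice then has no effect on our guarantees, and any most parsimonious state will do. \emph{Ordinary parsimony} is the rule with all weights equal to one \cite{fit}.

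\begin{theorem}\label{main}
Let $T$ be any finite rooted tree, with calibrated weights.
\begin{itemize}
\item[(i)] For every rule, there are a root state and a causal process under which the rule is correct with probability at most $A(T)$.
\item[(ii)] If $r=2$ or $A(T)>1/2$, the parsimony rule is correct with probability at least $A(T)$, for every root state and every admissible process. It is therefore minimax.
\item[(iii)] If $r=2$, every minimax rule returns a most parsimonious state, with probability one, on every character.
\end{itemize}
\end{theorem}

\subsection{A guarantee for parsimony}

The next two lemmas hold for arbitrary weights.

\begin{lemma}\label{supp}
For every vertex $v$ and state $s$:
\begin{itemize}
\item[(a)] $\min_{s'\ne s}W_v(\chi|s')-W_v(\chi|s)\ge\Delta_v(s)$, with equality if $r=2$;
\item[(b)] $\Delta_v(s)\le-\Delta_v(s')$ for all $s'\ne s$;
\item[(c)] if a positive path joins $v$ to a leaf, at most two states have non-negative support at $v$.
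\end{itemize}
\end{lemma}
\begin{proof}
For $e=(v,u)$, put $p=W_u(\chi|s)$ and $p'=\min_{s'\ne s}W_u(\chi|s')$. By (\ref{sank}),
\[
\min_{s'\ne s}W_e(\chi|s')-W_e(\chi|s)=\min\{p',p+w_e\}-\min\{p,p'+w_e\}=[p'-p]_{w_e}.
\]
The minimum of a sum is at least the sum of the minima, with equality when there is only one $s'$. So (a) follows by induction. Part (b) follows by induction because $[\cdot]_w$ is odd and non-decreasing.

For (c), suppose three states have non-negative support at $v$. By (b), all three supports are zero. For any two of these states and any edge $e=(v,u)$, we have $[\Delta_u(s)]_{w_e}+[\Delta_u(s')]_{w_e}\le0$. These quantities sum to zero over $e$, so each is zero. Three numbers whose pairwise sums vanish are all zero. Hence, if $w_e>0$, all three states have support zero at $u$. Following the positive path, we reach a leaf with support zero, which is impossible.
\end{proof}

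For a set $B$ of edges, put $Z_x(B)=+\infty$ at each leaf, and define
\[
Y_e(B)=\begin{cases}-w_e,&e\in B,\\ [Z_u(B)]_{w_e},&e\notin B,\end{cases}
\qquad Z_v(B)=\sum_{e=(v,u)}Y_e(B).
\]
These quantities can only decrease as $B$ grows. Let $M$ be the set of edges carrying a mutation, so that edges belong to $M$ independently and $\PP(e\notin M)=\ee^{-l_e}$. Let $M_v$ be its restriction to $T_v$. We abbreviate $Y_e(M)$ and $Z_v(M)$ to $Y_e$ and $Z_v$.

\begin{lemma}\label{guar}
Under any admissible process started from $s$, we have $\Delta_\rho(s)\ge Z_\rho$. Consequently, if $r=2$ or a positive path joins $\rho$ to a leaf, the parsimony rule has guaranteed accuracy at least
\[
\PP(Z_\rho>0)+\tfrac12\PP(Z_\rho=0).
\]
\end{lemma}
\begin{proof}
We show by induction that $\Delta_v(s)\ge Z_v$ whenever $v$ is in state $s$. This is clear at a leaf. If $e=(v,u)\notin M$, then $u$ is also in state $s$, so $[\Delta_u(s)]_{w_e}\ge Y_e$. If $e\in M$, the same inequality holds because $Y_e=-w_e$.

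By Lemma~\ref{supp}, the rule returns $s$ when $\Delta_\rho(s)>0$, and does so with probability at least $1/2$ when $\Delta_\rho(s)=0$.
\end{proof}

\subsection{A least favourable process}

We now show that no rule can improve on this guarantee. The following lemma, an instance of Doob's $h$-transform, is proved in the Appendix.

\begin{lemma}\label{thin}
Let $g$ be a non-negative, non-increasing function of sets of edges, with $\EE g(M)=1$. Each mutation can be kept or discarded, using only its position, the earlier kept mutations and an independent coin, so that the set $N$ of edges with a kept mutation satisfies $\PP(N=B)=g(B)\PP(M=B)$ for all $B$.
\end{lemma}

\begin{proposition}\label{lfp}
Let the weights be calibrated. For each root state $s\in\{0,1\}$, there is a causal process with states $0$ and $1$ under which the character has distribution
\[
P^s(\chi)=\ee^{-W_\rho(\chi|s)}/\Phi_\rho ,
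\]
and under which $\Delta_\rho(s)$ has the same distribution as $Z_\rho$.
\end{proposition}
\begin{proof}
Wherever the inequality in (\ref{cal}) is strict, shorten $e$ to length $\log(\Phi_e/\Phi_u)\ge0$, by ignoring each of its mutations independently with the appropriate probability. Such an edge has $w_e=0$, so no $Z_v$ is affected. We may therefore assume that $\Phi_e=\ee^{l_e}\Phi_u$ on every edge. Edges of length zero carry no mutations and will belong to none of the sets used below.

\emph{Construction.} For $e=(v,u)$ with $l_e>0$, and a set $B$ of edges of $T_u$, let
\[
g_e(B)=\frac{\bigl(\ee^{-w_e}-\ee^{-Z_u(B)}\bigr)^+}{\ee^{l_e}-1}.
\]
This is non-increasing in $B$. We will check that $\EE g_e(M_u)=1$. Let $N_u$ be a random set with $\PP(N_u=B)=g_e(B)\PP(M_u=B)$.

Define recursively what it means for the history below a vertex to be \emph{driven by} a set $B$. Each topmost edge of $B$ carries exactly one substitution. Edges that are neither in $B$ nor below an edge of $B$ carry none. Below each topmost edge of $B$, with lower end $u$, the history starts from the new state and is driven by an independent copy of $N_u$.

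Let $P_v^s$ be the distribution of the character on $X_v$ when the history below $v$ starts from $s$ and is driven by $M_v$. We prove by induction that:
\begin{itemize}
\item[(A)] a history below $v$ that starts from $s$ and is driven by $B$ has $\Delta_v(s)=Z_v(B)$ almost surely;
\item[(B)] $P_v^s(\chi)=\ee^{-W_v(\chi|s)}/\Phi_v$.
\end{itemize}
Both statements are trivial at a leaf. Suppose they hold at the lower end of each edge $e=(v,u)$.

Start from state $1$ at $u$, and drive the history by $M_u$. By (A), (B) and Lemma~\ref{supp}(a), we have $\ee^{-Z_u}=P_u^0(\chi)/P_u^1(\chi)$. So for each character $\chi_0$ on $X_u$,
\begin{equation}\label{tilt}
\EE\bigl[(\ee^{-w_e}-\ee^{-Z_u})^+;\ \chi=\chi_0\bigr]
=\bigl(\ee^{-w_e}P_u^1(\chi_0)-P_u^0(\chi_0)\bigr)^+ .
\end{equation}
Summing over $\chi_0$ and using (\ref{sank}) gives
\begin{equation}\label{ratio}
\EE(\ee^{-w_e}-\ee^{-Z_u})^+=\Phi_e/\Phi_u-1 .
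\end{equation}
Hence $\EE g_e(M_u)=1$ when $l_e>0$. Moreover, if the history is driven by $N_u$ instead, the probability of $\chi_0$ is (\ref{tilt}) divided by $\ee^{l_e}-1$.

Now start from state $0$ at $v$. Conditioning on whether $e\in M_v$, the character on $X_u$ has distribution
\begin{equation}\label{edge}
\begin{split}
P_e^0&=\ee^{-l_e}P_u^0+\ee^{-l_e}(\ee^{-w_e}P_u^1-P_u^0)^+\\
&=\ee^{-l_e}\max\{P_u^0,\ \ee^{-w_e}P_u^1\}=\ee^{-W_e(\cdot|0)}/\Phi_e .
\end{split}
\end{equation}
(If $l_e=0$, the second term vanishes by (\ref{tilt}) and (\ref{ratio}).) The case of state $1$ is symmetric, and defines $P_e^1$. Different edges out of $v$ behave independently, so (B) holds at $v$.

For (A), if $e\notin B$ then $[\Delta_u(s)]_{w_e}=Y_e(B)$ by induction. If $e\in B$, then $g_e(N_u)>0$ almost surely, so $\Delta_u(1-s)=Z_u(N_u)>w_e$. Hence $[\Delta_u(s)]_{w_e}=-w_e=Y_e(B)$. Summing over $e$ gives (A) at $v$.

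\emph{Causality.} Take independent Poisson processes $\Pi_u$ on the trees $T_u$. Keep every point of $\Pi_\rho$. For each edge $e=(v,u)$ of positive length, thin $\Pi_u$ by Lemma~\ref{thin} with the function $g_e$, obtaining $N_u$.

Let each edge read the process $\Pi_u$, where $u$ is the lower end of the nearest edge above it that carries a substitution, or $u=\rho$ if there is none. The mutations on the edge are the points of $\Pi_u$ that lie on it. A substitution occurs at the first kept point, if there is one, and nowhere else on the edge. This is the history just described.

The process that an edge reads is determined by the date at which the edge begins. Distinct edges read independent pieces of the $\Pi_u$, and thinning never looks ahead. Proceeding through the finitely many vertex dates, we see that, given everything up to any date, the later mutations form a Poisson process of rate one. So the process is admissible and causal.
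\end{proof}

Statements (A) and (B) also show that, for calibrated weights and real $z$,
\begin{equation}\label{sym}
\PP(Z_v=-z)=\ee^{-z}\,\PP(Z_v=z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
The average accuracy of a rule $f$ under the two processes of Proposition~\ref{lfp} is
\begin{equation}\label{bayes}
\frac12\sum_\chi\bigl(f_0(\chi)P^0(\chi)+f_1(\chi)P^1(\chi)\bigr)\le\frac12\sum_\chi\max\{P^0(\chi),P^1(\chi)\}=A(T).
\end{equation}
This proves (i). For $r=2$, equality holds if and only if $f$ always returns a most parsimonious state. In particular it holds for the two-state parsimony rule. By Proposition~\ref{lfp}, the accuracy of that rule under either process is $\PP(Z_\rho>0)+\frac12\PP(Z_\rho=0)$, so this quantity equals $A(T)$. It does not involve $r$, and Lemma~\ref{guar} now gives (ii). Finally, a minimax rule for $r=2$ must attain equality in (\ref{bayes}), which gives (iii).
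\end{proof}

The calibrated score also provides confidence sets that need no substitution model.

\begin{corollary}\label{conf}
Use calibrated weights, and let $r\ge2$ and $t>0$. Under every admissible process, the set $\{s:W_\rho(\chi|s)<W(\chi)+t\}$ contains the root state with probability at least $1-1/(1+\ee^t)$.
\end{corollary}
\begin{proof}
If the root state $s$ lies outside this set, then $Z_\rho\le\Delta_\rho(s)\le-t$ by Lemmas~\ref{supp}(a) and~\ref{guar}. By (\ref{sym}),
\[
\PP(Z_\rho\le-t)\le \ee^{-t}\PP(Z_\rho\ge t)\le \ee^{-t}\bigl(1-\PP(Z_\rho\le-t)\bigr).\qedhere
\]
\end{proof}

Calibration can be reversed. Take any positive weights for which each non-pendant edge weighs less than the total weight of the edges directly below it. The all-ones character shows that $\Phi_e>\Phi_u$, so these weights are calibrated for the lengths $l_e=\log(\Phi_e/\Phi_u)$. In particular, suppose that no non-root vertex has exactly one child. Then, whatever the shape of the tree, ordinary parsimony is minimax for a one-parameter family of branch lengths, indexed by the common weight.

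Although (\ref{cal}) involves sums over all characters, nearly optimal weights are easy to find. The proof is in the Appendix.

\begin{proposition}\label{comp}
Let $T$ have $m$ edges and let $0<\eta<1$. Suppose that $r=2$ or $A(T)-2m\eta>1/2$. Weights whose parsimony rule has guaranteed accuracy at least $A(T)-2m\eta$ can be found with a number of arithmetic operations (including exponentials and logarithms) polynomial in $m$ and $1/\eta$.
\end{proposition}

\section{Case II: Site-specific models and monotone rules}

Lineages interact in the least favourable process, and one might suspect that the optimality of parsimony depends on this. For a natural class of rules it does not.

Call a rule \emph{monotone} if changing the state of a leaf to $s$ never decreases $f_s$. Majority rule is monotone, and so is the two-state parsimony rule. For $r>2$, the parsimony rule is monotone if it chooses uniformly among all states when none has non-negative support. This is because changing a leaf to $s$ cannot lower the support for $s$, or raise the support for another state.

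In the F81 model, the state is redrawn at each mutation from a fixed distribution $\pi$. This is the single-site model underlying CAT \cite{lar}. It is reversible and homogeneous, and its lineages evolve independently.

\begin{theorem}\label{mono}
Consider the F81 model on $T$, with known branch lengths and an unknown positive distribution $\pi$. For every monotone rule, the infimum of its accuracy over $\pi$ and the root state is at most $A(T)$. So if $r=2$ or $A(T)>1/2$, the calibrated parsimony rule is minimax among monotone rules for this model.
\end{theorem}
\begin{proof}
Start from state $0$ and let $\pi_1\to1$. The limiting character $\chi^M$ is $0$ at the leaves whose path from $\rho$ carries no mutation, and $1$ elsewhere. The character produced from root state $0$ in Proposition~\ref{lfp} is obtained from $\chi^M$ by changing some leaves to $0$. By monotonicity, the limiting accuracy under F81 is at most $\sum_\chi f_0(\chi)P^0(\chi)$. The same argument applies with $0$ and $1$ exchanged, and (\ref{bayes}) gives the bound. The last claim follows from Theorem~\ref{main}(ii), since F81 is admissible.
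\end{proof}

\section{Case III: Binary trees without detailed knowledge of the branch lengths}\label{binsec}

Suppose that all we know is a binary tree and a common upper bound $l$ on its edge lengths. Put
\[
l_*=\log(8-4\sqrt3)\approx0.0693,\qquad a=\ee^l,
\]
and, for $l\le l_*$,
\[
R=\sqrt{a^2-16a+16},\qquad G(l)=\frac{a(4-a+R)}4 .
\]
Let $\mathcal B_k$ be the balanced binary tree of depth $k$ with all edges of length $l$.

\begin{theorem}\label{bin}
Let $r\ge2$.
\begin{itemize}
\item[(i)] If $l\le l_*$, ordinary parsimony has guaranteed accuracy at least $G(l)$ on every rooted binary tree with edge lengths at most $l$. Moreover, the root state has positive support, and so is the unique most parsimonious state, with probability at least $1-5l$.
\item[(ii)] Ordinary parsimony is minimax on $\mathcal B_k$ whenever $A(\mathcal B_k)>1/2$. If $l\le l_*$, then $A(\mathcal B_k)\to G(l)$ as $k\to\infty$. If $l>l_*$, then $A(\mathcal B_k)=1/2$ for all large $k$.
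\end{itemize}
\end{theorem}

Thus no rule improves on $G(l)$ over the class of trees in (i). The bound $1-5l$ also gives the first half of Conjecture~2.4 of \cite{gas}, on the $r$-state symmetric model, with a constant independent of $r$. (The constant $15$ works for all $l$, since $15l_*>1$.)

\begin{proof}
With unit weights, $Y_e\in\{1,0,-1\}$. Let $S_k,E_k,D_k$ be the probabilities of these three values for an edge of a balanced tree at level $k$, where pendant edges have level $1$. Starting from $(S_0,E_0,D_0)=(1,0,0)$,
\[
aS_{k+1}=S_k^2+2S_kE_k,\qquad aE_{k+1}=E_k^2+2S_kD_k .
\]
This recursion preserves stochastic order, by the definition of $Y_e$. So the distributions decrease to a fixed point $(S,E,D)$ that dominates every other fixed point. A fixed point with $S>0$ satisfies
\[
S=a-2E,\qquad 3E^2-(5a-4)E+2a(a-1)=0 .
\]
The discriminant is $a^2-16a+16$. For $l\le l_*$, the smaller root gives $E=(5a-4-R)/6\ge0$ and $S=(4-2a+R)/3>0$. Also $D\ge0$, because $2SD=E(a-E)$. This is therefore the limit.

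On any binary tree with edge lengths at most $l$, induction shows that each $Y_e$ stochastically dominates $(S,E,D)$. Hence
\[
\PP(Z_\rho>0)\ge aS,\qquad \PP(Z_\rho>0)+\tfrac12\PP(Z_\rho=0)\ge a(S+E/2)=G(l).
\]
The function $aS=a(4-2a+R)/3$ is concave in $a$, since $R$ is concave and decreasing. Its derivative at $a=1$ is $-2$, so it is decreasing, and hence concave as a function of $l$ too. It equals $1$ at $l=0$ and exceeds $0.66>1-5l_*$ at $l_*$. So $aS\ge1-5l$, and Lemma~\ref{guar} gives (i).

For (ii), we claim that the calibrated weight at level $k$ is
\[
w_k=\max\{0,\log(S_k/D_k)\},
\]
a non-increasing sequence. We also claim that $Y_e$, at level $k$, is $w_k$ times its value for unit weights. Both claims hold for $k=1$, and both persist once a weight is zero.

Suppose they hold at level $k$, with $w_k>0$, and let $e=(v,u)$ have level $k+1$. Then $\PP(Z_u>0)=aS_{k+1}$ and $\PP(Z_u<0)=aD_{k+1}-(a-1)$. By (\ref{ratio}) and (\ref{sym}), for $0\le w_e\le w_k$,
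\[
\Phi_e/\Phi_u=1+\ee^{-w_e}\PP(Z_u>0)-\PP(Z_u<0)=a\bigl(1+\ee^{-w_e}S_{k+1}-D_{k+1}\bigr).
\]
So $w_e=w_{k+1}$ solves (\ref{cal}). Since $w_{k+1}\le w_k$, truncating $Z_u$ at $w_{k+1}$ retains only its sign. This proves the claims.

The same truncation argument applies to the supports. So the calibrated and ordinary rules coincide on $\mathcal B_k$ when $w_k>0$, that is, when $A(\mathcal B_k)>1/2$. In that case $A(\mathcal B_k)=a(S_{k+1}+E_{k+1}/2)$.

If $l\le l_*$, part (i) and Theorem~\ref{main}(i) give $A(\mathcal B_k)\ge G(l)>1/2$, and the stated limit follows. If $l_*<l<\log2$, the discriminant is negative, so $S_k\to0$. Since $D_k\ge1-1/a$, eventually $w_k=0$. If $l\ge\log 2$, then already $w_1=0$.
\end{proof}

\subsection{Yule trees}

Grow a Yule tree from a single lineage for time $t$, with speciation rate $\lambda$, and let mutations fall at rate $\mu$. Put $\theta=\mu/\lambda$, and let $A_t$ be the expected value of $A(T)$ when each edge length is $\mu$ times its duration. A process is free to ignore mutations, so Theorem~\ref{main} shows that $A_t$ is non-increasing in $\mu$ and in $t$. There is therefore a critical value of $\lambda/\mu$, above which $\lim_tA_t>1/2$ and below which $\lim_tA_t=1/2$. It lies between $7$ and $7+4\sqrt3\approx13.93$.

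\begin{theorem}\label{yule}
Let $r\ge2$.
\begin{itemize}
\item[(i)] If $\lambda\ge(7+4\sqrt3)\mu$, then for all $t$ the guaranteed accuracy of ordinary parsimony, averaged over the tree, is at least
\[
\tfrac14\bigl(3-\theta+\sqrt{1-14\theta+\theta^2}\bigr)\ge\sqrt3-1 .
\]
\item[(ii)] If $\lambda\le7\mu$, then $A_t\to1/2$ as $t\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i) we adapt the differential equations of \cite{gas}. Scale time so that $\lambda=1$. With unit weights, let $S_t$ and $D_t$ be the probabilities that $Z_\rho$ equals $1$ and $-1$. A mutation on the initial lineage forces the value $-1$, and a speciation gives the sign of the sum of two independent copies. Hence
\[
S'=(1-\theta)S-S^2-2SD,\qquad D'=\theta+(1-\theta)D-D^2-2SD .
\]
For $\theta\le7-4\sqrt3$, there is an equilibrium with
\[
D=\tfrac16\bigl(1-\theta-\sqrt{1-14\theta+\theta^2}\bigr),\qquad S=1-\theta-2D .
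\]
It is a probability distribution, with mass $\theta+D$ at zero. If we replace the value $+\infty$ at each leaf by an independent draw from this distribution, then $Z_\rho$ has the same distribution for all $t$. The replacement can only lower $Z_\rho$. By Lemma~\ref{guar}, the average guaranteed accuracy is at least $(1+S-D)/2$, which is the stated bound. Part (ii) is proved in the Appendix.
\end{proof}

So the ratios $4$ and $6$, which are critical for majority rule and parsimony under the symmetric model, are too small for any rule when only the rate bound is known.

\section{Case IV: Taxon-rich trees with an unknown rate bound}

Finally, let $T_n$ be any sequence of trees, not necessarily nested or of bounded height. Let mutations fall at an unknown rate $\mu$, and write $\mu T$ for $T$ with its lengths multiplied by $\mu$.

For a non-empty set $U$ of leaves, let $T|U$ be the tree spanned by $\rho$ and $U$, with non-root vertices that have one child suppressed. Define the \emph{bottleneck}
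\[
b(T)=\min_{U}\ \bigl(\text{length of the longest edge of }T|U\bigr).
\]

\begin{proposition}\label{bott}
If $\mu b(T)\ge\log2$, then $A(\mu T)=1/2$. Conversely, there is a set $U$, independent of $\mu$, such that ordinary parsimony on $T|U$ has guaranteed accuracy at least $1-15\mu b(T)$ for all $\mu$ and $r$.
\end{proposition}
\begin{proof}
Absorb $\mu$ into the lengths. Suppose that $A(T)>1/2$, and let $U$ be the non-empty set of leaves joined to $\rho$ by positive paths. Put $\alpha_v=\frac12\sum_\chi\max_sP_v^s(\chi)$, and define $\alpha_e$ likewise. By (\ref{edge}), $\alpha_e=\ee^{-l_e}\alpha_u$ whenever $w_e>0$.

An edge $e$ branching off the subtree spanned by $\rho$ and $U$ begins no positive path to a leaf, so $P_e^0=P_e^1$. Hence at a suppressed vertex $u$ we have $\alpha_u=\alpha_{e'}$, where $e'$ is the edge that continues towards $U$. Now take an edge of $T|U$ of length $l$, and let $e$ be the first edge of the corresponding path in $T$. Then $\alpha_e\le\ee^{-l}$. Also $\alpha_e>1/2$, since $e$ begins a positive path to a leaf. So $l<\log2$, and $b(T)<\log 2$.

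For the converse, choose $U$ attaining $b=b(T)$. Wherever a vertex of $T|U$ has more than two children, retain only two. This lengthens no edge. If $b\le l_*$, Theorem~\ref{bin}(i) gives accuracy at least $1-6b$, where the extra $b$ allows for a root with one child. If $b>l_*$, the bound $1-15b$ is negative.
\end{proof}

\begin{theorem}\label{cons}
The following are equivalent:
\begin{itemize}
\item[(a)] $b(T_n)\to0$;
\item[(b)] for the given $r\ge2$, some sequence of rules has guaranteed accuracy tending to one for every $\mu>0$;
\item[(c)] for two states, some sequence of monotone rules has accuracy tending to one under every fixed Markov model with positive rates, from either root state.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition~\ref{bott} shows that (a) implies (b) and (c). Together with Theorem~\ref{main}(i), it shows that (b) implies (a).

To show that (c) implies (a), suppose that $b(T)\ge b_0>0$, and put $\mu=(\log4)/b_0$. Consider two F81 processes with mutation rate $\mu$. The first, $\sigma$, has $\pi_1=2/3$ and root state $0$. The second, $\sigma'$, has $\pi_1=1/3$ and root state $1$. We will couple them so that $\sigma\ge\sigma'$ at every leaf. For a monotone rule this gives $f_0(\chi)\le f_0(\chi')=1-f_1(\chi')$, so its two accuracies sum to at most one. The two models depend only on $b_0$, so (c) fails if $b(T_n)\ge b_0$ infinitely often.

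Call an edge \emph{blocked} if, from every pair of states at its upper end, the processes can be coupled so that $\sigma\ge\sigma'$ at all leaves below it. It suffices to show that every edge out of $\rho$ is blocked. Suppose not, and let $U$ be the set of leaves joined to $\rho$ by unblocked edges. An unblocked edge is either pendant or has an unblocked edge directly below it. So $U$ is non-empty, and every edge branching off the subtree spanned by $\rho$ and $U$ is blocked.

Some edge of $T|U$ has length at least $b_0$. At the lower end of the corresponding path, whatever the starting states, $\PP(\sigma=1)$ and $\PP(\sigma'=0)$ are both at least $\frac23\cdot\frac34=\frac12$. We can therefore couple the processes along the path so that $\sigma\ge\sigma'$ at its lower end. Common mutations and ordered draws preserve this order further down, and the side edges of the path are blocked. So the first edge of the path is blocked, a contradiction.
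\end{proof}

Condition (a) is not implied by the big bang condition of \cite{fan}, which requires only that the number of lineages near the root grows. Star trees with edges of length one satisfy the big bang condition but have $b=1$. On the other hand, (a) concerns only a subset of the taxa. In a Yule tree of fixed height, the longest edge does not tend to zero as $\lambda\to\infty$ \cite{gas}. The bottleneck does, in probability, by Theorem~\ref{yule}(i) and Proposition~\ref{bott}.

\section{Discussion}

Theorem~\ref{main} gives an exact sense in which parsimony is the method to use when little is assumed. For two states and a bounded rate, any rule that departs from calibrated parsimony on even one untied character has a strictly worse guarantee. Since a site may depend on other sites in an admissible process, the guarantee and the confidence sets of Corollary~\ref{conf} apply to each site of an ancestral sequence without any independence assumption.

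The results have limits. They concern the root of a known tree, and worst-case accuracy. If a particular Markov model is known to hold, likelihood can do better. If the model is unknown but homogeneous, with independent lineages, Theorem~\ref{mono} does not exclude better non-monotone rules, such as those that estimate the rate matrix from the character.

Two questions remain within our framework. When $r>2$ and $A(T)=1/2$, we have shown that no rule guarantees more than $1/2$, but we have not found the minimax value. For Yule trees we have only bracketed the critical ratio.

\section{Appendix: Proofs of Lemma~\ref{thin}, Proposition~\ref{comp} and Theorem~\ref{yule}(ii)}

\noindent{\bf Proof of Lemma~\ref{thin}.}
Let $M_{\le t}$ and $M_{>t}$ be the sets of edges with a mutation up to and after date $t$. Let $\nu_e(t)$ be the piecewise constant rate at which mutations arrive on $e$. Put
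\[
h(t,B)=\EE g(B\cup M_{>t}),\qquad p(t,B)=\PP(M_{\le t}=B).
\]
If $B$ is the set of edges with a kept mutation before date $t$, keep a mutation on $e$ at that date with probability $h(t,B\cup\{e\})/h(t,B)$, reading $0/0$ as $0$. This is at most one because $g$ is non-increasing.

Suppressing $t$, the backward and forward equations for $h$ and $p$ give
\[
\partial_t\bigl(p(B)h(B)\bigr)=\sum_{e\in B}\nu_e\,p(B\setminus\{e\})h(B)-\sum_{e\notin B}\nu_e\,p(B)h(B\cup\{e\}).
\]
This is the forward equation of the thinned process, a finite Markov chain with bounded rates. At the initial date, $ph$ is the point mass at the empty set, since $\EE g(M)=1$. So $ph$ is the distribution of the thinned process at every date. At the final date $h=g$. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{comp}.}
Put $\tilde l_e=\max\{l_e,\eta\}$. Working upwards, let $w_e$ be the largest non-negative multiple of $\eta$ for which $\Phi_e\ge\ee^{\tilde l_e}\Phi_u$, or zero if there is none. These weights are calibrated for the lengths $l'_e=\max\{\tilde l_e,\log(\Phi_e/\Phi_u)\}$. Since $\log\Phi_e$ is $1$-Lipschitz in $w_e$, we have $l_e\le l'_e\le l_e+2\eta$. Let $T'$ be the tree with these lengths.

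The sets of mutated edges in $T$ and $T'$ can be coupled to agree with probability at least $1-2m\eta$. By Lemma~\ref{guar}, the two-state rule calibrated for $T$ thus guarantees at least $A(T)-2m\eta$ on $T'$. Hence $A(T')\ge A(T)-2m\eta$. A process admissible for $T$ is also admissible for $T'$, so Theorem~\ref{main}(ii), applied to $T'$, gives the stated guarantee.

Finally, $\Phi_e\le(1+\ee^{-w_e})\Phi_u$, so $w_e\le\log(1/\eta)$. Each $Z_u$ therefore takes $O(1+m\eta^{-1}\log(1/\eta))$ values. Its distribution on $T'$ is found by convolution and truncation, and (\ref{ratio}) then gives $\Phi_e/\Phi_u$ for each candidate weight. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{yule}(ii).}
For a vertex or an edge, let $F=\sum_\chi\sqrt{P^0(\chi)P^1(\chi)}$ and $x=\sqrt{1-F^2}$, where $P^0,P^1$ are its distributions from Proposition~\ref{lfp}. By the Cauchy--Schwarz inequality,
\[
2A(T)-1=\tfrac12\sum_\chi|P^0(\chi)-P^1(\chi)|\le x_\rho .
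\]
Leaves have $x=1$, and $1-x_v^2=\prod_{e=(v,u)}(1-x_e^2)$. We claim that
\begin{equation}\label{fid}
x_e\le\varphi_{l_e}(x_u),\qquad\text{where }\varphi_l(x)=\bigl(\ee^{-l}(1+x)-1\bigr)^+ .
\end{equation}

We may assume $x_e>0$, so that $w_e>0$. Consider the vectors $y=\sqrt{P_u^0}+\sqrt{P_u^1}$ and $d=|\sqrt{P_u^0}-\sqrt{P_u^1}|$. In Euclidean norm, $(\|y\|+\|d\|)^2=4(1+x_u)$. By (\ref{edge}), the corresponding vectors for $e$ are $\ee^{-l_e/2}y'$ and $\ee^{-l_e/2}d'$, where $y'=y+\delta$ and $d'=d-\delta$ for some $\delta\ge0$. With $\kappa=\tanh(w_e/4)$, we have $d'\le\kappa y'$ in every coordinate, with equality wherever $\delta>0$. So $\|d'\|\le\kappa\|y'\|$ and $\langle\delta,d'\rangle=\kappa\langle\delta,y'\rangle$. It follows that
\[
\|y\|+\|d\|\ge\frac{\langle y,y'\rangle}{\|y'\|}+\frac{\langle d,d'\rangle}{\|d'\|}
=\|y'\|+\|d'\|+\langle\delta,y'\rangle\Bigl(\frac{\kappa}{\|d'\|}-\frac1{\|y'\|}\Bigr)\ge\|y'\|+\|d'\| .
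\]
Thus $1+x_e\le\ee^{-l_e}(1+x_u)$, which proves (\ref{fid}).

By monotonicity in $\mu$, it suffices to take $\lambda=1$ and $\theta=1/7$. Run the recursion for $x$ with equality in (\ref{fid}). This gives an upper bound on $x_\rho$. The bound is non-increasing as the Yule tree grows, since $\varphi_l\circ\varphi_{l'}=\varphi_{l+l'}$ and all values are at most one. Its limit $\xi$ has the same distribution as $\varphi_{\theta\tau}(\zeta)$. Here $1-\zeta^2=(1-\xi_1^2)(1-\xi_2^2)$, the variables $\xi_1,\xi_2$ are independent copies of $\xi$, and $\tau$ is an independent exponential variable of mean one. We must show that $\xi=0$ almost surely.

Let $m_k=\EE\xi^k$. For $k\ge2$, integration by parts in $\tau$ gives $\EE\zeta^k-m_k=k\theta(m_{k-1}+m_k)$. The cases $k=2$ and $k=4$ read
\[
m_2-m_2^2=\tfrac27(m_1+m_2),\qquad m_4-2m_2^2+(2m_2-m_4)^2=\tfrac47(m_3+m_4).
\]
Suppose that $m_2>0$, and put $\gamma=m_3/m_2$ and $\beta=m_4/m_2$. The Cauchy--Schwarz inequality and $0\le\xi\le1$ give $m_1/m_2\ge1/\gamma$ and $\gamma^2\le\beta\le\gamma\le1$. The two equations then yield
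\[
7m_2\le5-2/\gamma,\qquad 7m_2\bigl((2-\beta)^2-2\bigr)=4\gamma-3\beta>0 .
\]
Hence $\gamma>2/5$ and
\[
H(\beta):=(5\gamma-2)\bigl((2-\beta)^2-2\bigr)-\gamma(4\gamma-3\beta)\ge0 .
\]
Since $H$ is convex in $\beta$, we obtain a contradiction by showing that $H(\gamma)<0$ and $H(\gamma^2)<0$.

First, $H(\gamma)=(5\gamma-2)(2-4\gamma+\gamma^2)-\gamma^2$. This is negative for $3/5<\gamma\le1$. For $2/5<\gamma\le3/5$ we have $2-4\gamma+\gamma^2\le3(3/5-\gamma)$, so the product is at most $15(\gamma-2/5)(3/5-\gamma)\le0.15<\gamma^2$.

Second, $H(\gamma^2)=5\gamma^5-2\gamma^4-17\gamma^3+4\gamma^2+10\gamma-4$. The second derivative of this polynomial is convex on $[2/5,1]$ and negative at both ends, so the polynomial is concave there. At $\gamma=0.55$ its value is below $-0.049$ and its slope lies in $(-0.071,0)$. The tangent at that point is therefore negative on $[2/5,1]$, and so is the polynomial.

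Hence $\xi=0$ almost surely, and $A_t\to1/2$ by bounded convergence. \qed

\end{document}
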